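\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mF}{\mathbf{F}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mL}{\mathbf{L}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mW}{\mathbf{W}}
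\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mS}{\boldsymbol{\Sigma}}
\newcommand{\mDel}{\boldsymbol{\Delta}}
\newcommand{\SampleEdge}{\mathtt{SampleEdge}}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\sgn}{sign}

\title{Gaussian Score Overestimates, Edge Sampling, and Fast\\ Sparsification of Symmetric Submodular Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a randomized nearly-linear time algorithm for sparsifying sums of symmetric or monotone submodular functions. Suppose the summands act on subsets $e_1,\dots,e_k$ of an $n$-element set, vanish on the empty set, and take values in $\{0,\dots,U\}$. Using $\Ot(\sum_i|e_i|)$ evaluations and arithmetic operations, the algorithm selects and reweights $O(n\eps^{-2}\log n\log^{3/2}(n/\eps))$ summands so that the value of every set is preserved up to $1\pm\eps$. The previous algorithm \cite{JLLS23} samples from log-concave distributions, takes an additional $n^{O(1)}$ evaluations, and has a larger size bound when $\eps\ge n^{-O(1)}$.

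More generally, we sparsify a sum of $k$ support functions of symmetric integer polytopes in $\R^n$ with $\Ot(k)$ calls to linear optimization oracles, and we put one such polytope in approximate $\ell$-position with $\Ot(n)$ calls. Here $\Ot(\cdot)$ hides factors polylogarithmic in $k$, $n$, the largest integer in the input and, for polytopes, a condition number.
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{sparsifier} replaces a sum of many functions by a reweighted sum of a few of them that has nearly the same value on every input. As a preprocessing step it is most useful when it costs about as much as reading the input. Algorithms of this speed are known for graph cuts \cite{BK96}, graph Laplacians \cite{SS11}, and hypergraphs \cite{JLS23}.

A common generalization of graph and hypergraph cuts lets each hyperedge charge its own price for each way of splitting it. A \emph{submodular hypergraph} consists of a set $V$ of $n$ vertices, nonempty hyperedges $e_1,\dots,e_k\subseteq V$, and submodular functions $f_i:2^{e_i}\to\R_{\ge0}$ with $f_i(\emptyset)=0$, given by evaluation oracles. Its \emph{cut function} is
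\[
F(S)=\sum_{i\in[k]}f_i(S\cap e_i).
\]
An \emph{$\eps$-sparsifier} is a vector $v\in\R^k_{\ge0}$ with $|\sum_i v_if_i(S\cap e_i)-F(S)|\le\eps F(S)$ for all $S\subseteq V$, and its \emph{size} is its number of nonzero entries. Directed cuts require size $\Omega(n^2)$, so nearly-linear size needs an assumption. The standard ones are that $f_i$ is \emph{symmetric}, i.e.\ $f_i(S)=f_i(e_i\setminus S)$, or \emph{monotone}. These cover hypergraph cuts, coverage functions, and the rank and connectivity functions of matroids.

For ordinary hypergraphs, the first spectral sparsifiers of nearly-linear size took an additive $n^{O(1)}$ time to construct \cite{KKTY21}. Jambulapati, Liu, and Sidford \cite{JLS23} removed this term by showing that a one-sided certificate, their \emph{group leverage score overestimates}, suffices for sampling and is cheap to compute. Jambulapati, Lee, Liu, and Sidford \cite{JLLS23} then proved that all sums of seminorms, and hence all symmetric submodular hypergraphs, have sparsifiers of size $O(n\eps^{-2}\log(n/\eps)\log^{5/2}n)$. In this generality the additive polynomial came back. Their algorithm samples from high-dimensional log-concave distributions, and uses $\Ot(kn+n^{O(1)})$ evaluations. Our main result removes the polynomial.

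\begin{theorem}[Submodular Hypergraph Sparsification]\label{thm:main}
There is an algorithm that, given $\eps\in(0,1)$ and a submodular hypergraph in which each $f_i$ is symmetric or monotone and has values in $\{0,1,\dots,U\}$, computes with high probability an $\eps$-sparsifier of size $O(n\eps^{-2}\log n\log^{3/2}(n/\eps))$. It uses $\sum_i|e_i|\cdot\log^{O(1)}(knU)$ evaluations and arithmetic operations.
\end{theorem}

Up to logarithmic factors, this is the cost of running the greedy algorithm once on each $f_i$.

The proof has three parts. First, we define \emph{Gaussian score overestimates} (Definition~\ref{def:over}), a one-sided certificate that makes sense for all seminorms. Second, and this is the main step, we compute them by a random process that assembles a matrix from sampled \emph{edges} of the base polytopes of the $f_i$. These edges are parallel to differences of two coordinate vectors, so the matrix is a graph Laplacian plus a diagonal, whatever the functions $f_i$ are. Third, a chaining argument shows that the overestimates suffice for sampling.

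\paragraph{Paper Organization.} Section~\ref{sec:notation} fixes notation. Section~\ref{sec:poly} states the polyhedral version of the problem, Section~\ref{sec:scores} defines the overestimates, Section~\ref{sec:overview} outlines the algorithm, and Section~\ref{sec:related} discusses earlier work. We compute overestimates in Section~\ref{sec:compute}. In Section~\ref{sec:chaining} we analyze sampling and finish the proofs.

\subsection{General Notation}\label{sec:notation}

We assume $n\ge2$. An event holds \emph{with high probability} if it has probability at least $1-n^{-C}$, where $C\ge1$ is an arbitrary fixed constant on which $O(\cdot)$ may depend. The constants $C_0,C_1,\dots$ are absolute. Algorithms use real arithmetic and can draw uniform and Gaussian variables at unit cost.

We write $\gamma$ for a standard Gaussian vector in $\R^n$, $\vec 1_S$ for the indicator vector of $S$, and $\|x\|_{\mL}=(x^\top\mL x)^{1/2}$. Positive definite matrices $\mA,\mM$ are \emph{within a factor $c$} if $c^{-1}\mM\preceq\mA\preceq c\mM$, and $\mA\approx\mM$ means within a factor $2$. We use the following standard facts throughout.

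\begin{lemma}\label{lem:gauss}
Let $h$ be a seminorm, $X\sim\cN(0,\mS)$, and $\mu=\E h(X)$.
\begin{enumerate}
\item[(i)] $\mu$ is nondecreasing in $\mS$, and multiplying $\mS$ by $c$ multiplies $\mu$ by $\sqrt c$.
\item[(ii)] $h(\mS^{1/2}y)\le\sqrt{\pi/2}\,\mu\|y\|_2$ for all $y$.
\item[(iii)] $h(X)-\mu$ is subgaussian with variance proxy $\pi\mu^2/2$. In particular $\E h(X)^2\le3\mu^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), add an independent Gaussian and use Jensen's inequality. For (ii), choose $u$ with $|\ip u\cdot|\le h$ and $\ip u{\mS^{1/2}y}=h(\mS^{1/2}y)$, and note that $\mu\ge\E|\ip uX|=\sqrt{2/\pi}\|\mS^{1/2}u\|_2$. Part (iii) is Gaussian concentration with the Lipschitz constant from (ii).
\end{proof}

\subsection{A Polyhedral Generalization of Submodular Sparsification}\label{sec:poly}

In the matrix hypergraphs of \cite{JLS23}, each hyperedge is an explicit list of rows. We let the list be exponentially long and give it implicitly.

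\begin{definition}[Polyhedral hypergraph]\label{def:poly}
A \emph{polyhedral hypergraph} with parameters $U\ge1$ and $\delta\in(0,1]$ is a list of origin-symmetric polytopes $K_1,\dots,K_k\subseteq\R^n$ whose vertices are integer vectors in $[-U,U]^n$. Its \emph{energy} is
\[
f(x)=\sum_{i\in[k]}g_i(x),\qquad\text{where } g_i(x)=\max_{a\in K_i}\ip ax,
\]
and we require $f(x)\ge\delta\|x\|_2$ for all $x$ orthogonal to $\ker f=\{y:f(y)=0\}$. An \emph{oracle call} takes $(i,x)$ and returns a vertex $a_i(x)$ of $K_i$ attaining $g_i(x)$. We put $\Gamma=2knU/\delta$, and $\Ot(\cdot)$ hides powers of $\log\Gamma$.
\end{definition}

Each $g_i$ is a seminorm, and a vector $v\in\R^k_{\ge0}$ is an $\eps$-sparsifier if $|\sum_iv_ig_i(x)-f(x)|\le\eps f(x)$ for all $x\in\R^n$. We assume $k\ge n$, since otherwise we may keep every term.

\begin{theorem}[Polyhedral hypergraph sparsification]\label{thm:poly}
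There is an algorithm that, given $\eps\in(0,1)$ and a polyhedral hypergraph, computes with high probability an $\eps$-sparsifier of size $O(n\eps^{-2}\log n\log^{3/2}(n/\eps))$. It uses $O(k\log^3\Gamma)$ oracle calls and $\Ot(kn+n^3)$ arithmetic operations.
\end{theorem}

\paragraph{Submodular hypergraphs are polyhedral.}
As observed in \cite{KPS24}, monotone functions reduce to symmetric ones. Add one new vertex $*$, put it in every monotone hyperedge, and define $f_i(S\cup\{*\})=f_i(e_i\setminus S)$ for $S\subseteq e_i$. The extension is symmetric. Its submodular inequality follows from monotonicity when exactly one of the two sets contains $*$, and from submodularity otherwise. So we assume from now on that every $f_i$ is symmetric.

Let $K_i$ be the base polytope of $f_i$, with zeros outside $e_i$. Its support function is the Lov\'asz extension \cite{Lov83},
\[
g_i(x)=\int_{-\infty}^{\infty}f_i(\{u\in e_i:x_u>t\})\,dt .
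\]
This function is even by symmetry, and $g_i(\vec1_S)=f_i(S\cap e_i)$. The greedy algorithm computes $a_i(x)$ with $|e_i|$ evaluations: sort $e_i$ by decreasing $x_u$, and give each element its marginal value with respect to its predecessors. So the vertices are integer vectors in $[-U,U]^n$.

Finally, we may take $\delta=n^{-1/2}$. Write $x=c\vec1_V+\sum_jc_j\vec1_{S_j}$, where the $S_j$ are the level sets of $x$ and $c_j\ge0$. Then $f(x)=\sum_jc_jF(S_j)$. The vector $\vec1_V$ and the $\vec1_{S_j}$ with $F(S_j)=0$ lie in $\ker f$, and all other level sets have $F(S_j)\ge1$. Hence $x$ is within Euclidean distance $\sqrt n f(x)$ of $\ker f$.

\subsection{Gaussian Score Overestimates}\label{sec:scores}

Let $\|x\|=f(x)+\delta\|x\|_2$, and let $B$ be the unit ball of this norm. The dual norm $\|\cdot\|_*$ has unit ball $K_1+\dots+K_k+\delta B_2$, where $B_2$ is the Euclidean unit ball. For a positive definite matrix $\mL$, define the \emph{Gaussian scores} and the \emph{width}
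\[
\sigma_i(\mL)=\E\,g_i(\mL^{-1/2}\gamma),\qquad
\wid(\mL)=\E\|\mL^{1/2}\gamma\|_*=\E\sup_{x\in B}\ip{\mL^{1/2}x}{\gamma}.
\]
Increasing $\mL$ lowers the scores and raises the width. We want both to be small.

\begin{definition}[Gaussian Score Overestimates]\label{def:over}
We call $\tau\in(0,1]^k$ \emph{$(\nu,\kappa)$-overestimates} if $\|\tau\|_1\le\nu$ and there is an associated matrix $\mL\succ0$ with $\wid(\mL)\le\kappa$ and $\tau_i\ge\min\{1,\sigma_i(\mL)\}$ for all $i\in[k]$.
\end{definition}

We will achieve $\nu=O(n)$ and $\kappa=O(\log n)$. The next lemma shows that $g_i(x)\le4\kappa\tau_i\|x\|$ whenever $\tau_i<1$, so the overestimates bound the share of each term in the energy.

\begin{lemma}\label{lem:sens}
For all $\mL\succ0$ and $x\in\R^n$ we have $g_i(x)\le2\sigma_i(\mL)\|x\|_{\mL}$ and $\|x\|_{\mL}\le2\wid(\mL)\|x\|$. In particular $\mL\preceq4\Gamma^2\wid(\mL)^2\,\mI$.
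\end{lemma}
\begin{proof}
The first bound is Lemma~\ref{lem:gauss}(ii) with $\mS=\mL^{-1}$. With $\mS=\mL$ and $h=\|\cdot\|_*$, the same lemma gives $\ip{x}{\mL^{1/2}y}\le2\wid(\mL)\|x\|\|y\|_2$ for all $y$, which is the second bound. The third follows from $\|x\|\le\Gamma\|x\|_2$.
\end{proof}

The \emph{existence} of $(O(n),O(\log n))$-overestimates follows from a classical theorem. Figiel and Tomczak-Jaegermann \cite{FT79} and Pisier (see \cite{Pis89}) showed that every norm on $\R^n$ has a matrix $\mL$ with $\E\|\mL^{-1/2}\gamma\|\cdot\E\|\mL^{1/2}\gamma\|_*=O(n\log n)$. It is obtained from the \emph{$\ell$-position} of the norm. Earlier algorithms find such a matrix in polynomial time by solving a convex program over $n\times n$ matrices; see \cite{DV12,RV21}. Our algorithm finds one with nearly-linearly many oracle calls.

\begin{theorem}[Approximate $\ell$-position]\label{thm:ell}
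Let $K\supseteq\delta B_2$, with $\delta\in(0,1]$, be an origin-symmetric polytope whose vertices are integer vectors in $[-U,U]^n$. Let $\|\cdot\|_K$ be the norm with unit ball $K$. With $O(n\log^3(nU/\delta))$ linear optimization calls to $K$ and $\Ot(n^3)$ operations, one can compute with high probability a matrix $\mL\succ0$ such that
\[
\E\max_{a\in K}\ip a{\mL^{-1/2}\gamma}\cdot\E\|\mL^{1/2}\gamma\|_K=O(n\log n).
\]
\end{theorem}

For comparison, $n$ calls are needed just to see vertices that span $\R^n$.

\subsection{Overview of Edge Sampling}\label{sec:overview}

Group leverage scores put a weight on every row of a hyperedge, that is, on every vertex of $K_i$. A base polytope can have $|e_i|!$ vertices. We cannot list them, and we cannot afford the logarithm of their number in the size bound either.

We put weights on edges instead. Move the objective along a random Gaussian segment and follow the optimal vertex, as in the shadow vertex simplex method \cite{Bor87}. The edges traversed define a positive semidefinite matrix $\mH_i(\mS)$, which up to a constant is the mean Hessian of $g_i$ under $\cN(0,\mS)$. Binary search along the segment isolates a single edge, so a rank one sample for $\mH_i(\mS)$ costs $O(\log\Gamma)$ oracle calls.

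When $K_i=[-a_i,a_i]$, the matrix $\mH_i(\mL^{-1})$ is a constant times $a_ia_i^\top/\sigma_i(\mL)$. The equation $\mL=\sum_i\mH_i(\mL^{-1})$ then defines the $\ell_1$ Lewis weights, and iterating it is a contraction \cite{CP15}. For general polytopes we have neither this contraction nor the convexity used in \cite{CCLY19,JLS23}. We therefore add sampled edges to $\mL$ one at a time, and control the two quantities separately.
\begin{itemize}
\item Hyperedge $i$ supplies edges at a rate governed by $\sigma_i(\mL)$, and each edge raises $\log\det\mL$ by a fixed amount. So the scores cannot stay large unless $\mL$ grows without bound.
\item During a sweep over the hyperedges, the sum of the expected updates is dominated by $\mY\mY^\top$ for a suitable matrix $\mY$. The total change in $\mY$ is the linear part of \emph{one} bounded function of a Gaussian vector, although the covariance changes at every step. Pisier's inequality then bounds the width.
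\end{itemize}
The updates are sequential, but the order of the hyperedges is known in advance. In the submodular case, divide and conquer with approximate Schur complements therefore carries out a sweep in nearly-linear time.

\subsection{Related Work}\label{sec:related}

\paragraph{Hypergraph sparsification.} Rank $r$ hypergraphs have spectral sparsifiers with $O(n\eps^{-2}\log n\log r)$ hyperedges \cite{JLS23,Lee23}, and Liu and Zhang \cite{LZ26} removed the factor $\log r$. Quanrud \cite{Qua24} gave fast algorithms for sparsifying the quotients of a single monotone submodular function, a setting that includes hypergraph cuts. Spectral sparsification concerns $\sum_ig_i^2$, while this paper concerns only $\sum_ig_i$.

\paragraph{Submodular sparsification.} Rafiey and Yoshida \cite{RY22} began the study of sparsifiers for sums of submodular functions. Nearly-linear size is due to \cite{JLLS23} for symmetric summands and to \cite{KPS24} for monotone ones. For arbitrary nonnegative summands, Bao, Cai, Chen, He, and Zhang \cite{BCCHZ26} obtain size $O(n^2\eps^{-2}\log n)$ in polynomial time. They ask for nearly-linear time or query algorithms, in general or for structured families such as welfare functions. Theorem~\ref{thm:main} gives one for integer-valued symmetric and monotone summands.

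\paragraph{Sums of norms.} The algorithm of \cite{JLLS23} applies to all well-rounded seminorms and only evaluates them, so its access model is more general than that of Theorem~\ref{thm:poly}. Its size bound is $O(n\eps^{-2}\psi_n\log(n/\eps)\log^2n)$, where $\psi_n=\Omega(1)$ is the KLS constant. For $\eps\ge n^{-O(1)}$, ours is smaller whatever the value of $\psi_n$. Block Lewis weights give fast algorithms for explicit block $\ell_p$ norms \cite{MO25}. For $\ell_1$ norms, Talagrand \cite{Tal90} already used $K$-convexity, the subject of Pisier's inequality, to analyze sampling. Reis and Rothvoss \cite{RR26} proved that $\ell_1$ sparsifiers of size $O(n\eps^{-2})$ exist.

\paragraph{Techniques.} We borrow the one-sided certificate from \cite{JLS23}, the shrinking regularizer from \cite{KLMMS14,JLLS23}, and the determinant potential from online row sampling \cite{CMP16}. Lemma~\ref{lem:isolate} is an isolation lemma in the style of \cite{MVV87,RT09}. Matrix concentration with an evolving normalization is developed in \cite{GKPZZ26}; we prove the one-sided version that we need. Recursion on approximate Schur complements comes from \cite{DKPRS17}, and was used for sequential edge insertions in \cite{LPYZ20}.

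\paragraph{Future work.} We do not know whether $\Ot(k)$ subgradient calls suffice for seminorms that are not polyhedral. It would also be interesting to remove the dependence on $\log U$ from Theorem~\ref{thm:main}, and to reach size $O(n\eps^{-2}\log n)$ in nearly-linear time.

\section{Gaussian Score Overestimates}\label{sec:compute}

We analyze the edge sampler in Section~\ref{sec:edge} and the growth of the width in Section~\ref{sec:width}. Section~\ref{sec:alg} combines them into an algorithm for polyhedral hypergraphs, and Section~\ref{sec:fast} implements it in nearly-linear time for submodular hypergraphs.

\subsection{Sampling an Edge}\label{sec:edge}

Fix $i\in[k]$ and $\mS\succ0$, and let $X,X'\sim\cN(0,\mS)$ be independent. Vertices of $K_i$ correspond to full-dimensional cones of its normal fan, and edges to cones of codimension one. Almost surely the segment $\{X+sX':s\in[0,1]\}$ avoids all cones of larger codimension, and the maximizer $a_i(X+sX')$ is unique at every dyadic $s$. So $s\mapsto a_i(X+sX')$ is a step function, and each of its \emph{jumps} $b$ is an edge vector of $K_i$ with $\ip b{X'}>0$. Define
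\[
\mH_i(\mS)=\E\sum_{\text{jumps }b}\ip b{X'}\,\frac{bb^\top}{b^\top\mS b}\ \succeq0 .
\]

\begin{lemma}\label{lem:stein}
$\E[a_i(X)X^\top]=\sqrt2\,\mH_i(\mS)\mS$.
\end{lemma}
\begin{proof}
Fix an edge of $K_i$, with edge vector $b$ and normal cone $W\subseteq b^\perp$. Put $\xi=\ip bX$ and write $X=X_\perp+\xi\,\mS b/(b^\top\mS b)$. Then $X_\perp\in b^\perp$ is independent of $\xi$. Define $\xi'$ and $X'_\perp$ from $X'$ in the same way.

The line $X+sX'$ meets $b^\perp$ at $s^*=-\xi/\xi'$. So the edge is traversed exactly on the event
\[
\mathcal E=\{s^*\in(0,1)\text{ and }X_\perp+s^*X'_\perp\in W\},
\]
and the jump is then $\sgn(\xi')b$. The map $(\xi,\xi')\mapsto(-\xi,-\xi')$ preserves both $\mathcal E$ and the joint law, so $\E[1_{\mathcal E}\sgn(\xi')X'_\perp]=0$. Therefore
\[
\E\big[1_{\mathcal E}\sgn(\xi')\,bX'^\top\big]=\E\big[1_{\mathcal E}|\xi'|\big]\,\frac{bb^\top}{b^\top\mS b}\,\mS .
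\]
Summing over the edges gives $\E[(a_i(X+X')-a_i(X))X'^\top]=\mH_i(\mS)\mS$. Now $\E[a_i(X)X'^\top]=0$, $\E[X'\mid X+X']=(X+X')/2$, and $X+X'$ has the law of $\sqrt2X$. Since $a_i(\sqrt2X)=a_i(X)$ almost surely, the left side equals $\E[a_i(X)X^\top]/\sqrt2$.
\end{proof}

Algorithm~\ref{alg:edge} samples one jump. Its parameter $R$ will be $\Theta(\log\Gamma)$.

\begin{algorithm}[ht]
\caption{$\SampleEdge(i,\mS,\theta)$}\label{alg:edge}
Draw independent $X,X'\sim\cN(0,\mS)$ and $y$ uniform in $[0,\theta]$\;
Write $a(s)=a_i(X+sX')$ and $\psi(s)=\ip{a(s)-a(0)}{X'}$\;
\lIf{$\psi(1)\le y$}{\Return $0$}
Starting from $[s_-,s_+]=[0,1]$, halve the interval $R$ times, keeping $\psi(s_-)\le y<\psi(s_+)$\;
\Return $a(s_+)-a(s_-)$\;
\end{algorithm}

The function $\psi$ is nondecreasing, and rises by $\ip b{X'}$ at a jump $b$. The \emph{ideal} sampler uses the same $X,X',y$ and returns the single jump at which $\psi$ passes $y$, or $0$ if $\psi(1)\le y$.

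\begin{lemma}\label{lem:trial}
Let $\theta\in(0,1]$ and $\mS\approx\mL^{-1}$. With probability $\theta$ let $b$ be the output of the ideal sampler, and otherwise let $b=0$. Then
\[
\E\Big[1_{\{b\ne0\}}\frac{bb^\top}{b^\top\mS b}\Big]\preceq\mH_i(\mS)
\qquad\text{and}\qquad
\Pr[b\neq0]\ge\frac{\min\{\theta,\sigma_i(\mL)\}}{384}.
\]
\end{lemma}
\begin{proof}
Given $X$ and $X'$, a jump $b$ is selected with probability at most $\theta\cdot\ip b{X'}/\theta$. This gives the first claim.

For the second, let $D=\psi(1)$ and $\mu=\E g_i(X)\ge\sigma_i(\mL)/\sqrt2$. We may assume $\mu>0$. We have $\Pr[b\ne0]=\E\min\{\theta,D\}$. Taking traces in Lemma~\ref{lem:stein} gives $\E D=\tr(\mH_i(\mS)\mS)=\mu/\sqrt2$. Also $0\le D\le2g_i(X')$, so $\E D^2\le12\mu^2=24(\E D)^2$. By the Paley--Zygmund inequality, with probability at least $1/96$ we have $D\ge\E D/2\ge\sigma_i(\mL)/4$.
\end{proof}

Integrality of the vertices ensures that a short binary search is enough.

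\begin{lemma}[Isolation]\label{lem:isolate}
Let $\Lambda^{-1}\mI\preceq\mS\preceq\Lambda\mI$ and $\zeta\in(0,1)$. If $R\ge C_1\log(nU\Lambda/\zeta)$, then Algorithm~\ref{alg:edge} agrees with the ideal sampler with probability at least $1-\zeta$.
\end{lemma}
\begin{proof}
Let $h=2^{-R}$. The samplers can differ only if one of the $1/h$ dyadic intervals $[s,s+h]$ contains two jumps. Three distinct vertices are then optimal at points of this interval. By Markov's inequality, $\|X'\|_1\le n\sqrt{2\Lambda/\zeta}$ except with probability $\zeta/2$. Under this bound, each of the three vertices has value within $\alpha=2hUn\sqrt{2\Lambda/\zeta}$ of the optimum for the objective $z=X+sX'$.

Fix $s$. We bound the probability that three vertices are within $\alpha$ of the optimum for $z$. Three vertices of a polytope are affinely independent, so their projections $u,u',u''$ onto some two coordinates $j,j'$ are affinely independent. There are at most $n^2(2U+1)^6$ choices of $(j,j',u,u',u'')$. Fix one, and condition on the other coordinates of $z$.

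The best value of a vertex with projection $u$ is now $c_u+\ip u{(z_j,z_{j'})}$ for a constant $c_u$, and likewise for $u'$ and $u''$. These three values must be within $\alpha$ of each other. This confines $(z_j,z_{j'})$ to a parallelogram of area
\[
\frac{4\alpha^2}{|\det(u'-u,\,u''-u)|}\le4\alpha^2 .
\]
The covariance of $z$ is at least $\Lambda^{-1}\mI$, so the conditional density of $(z_j,z_{j'})$ is at most $\Lambda$. A union bound gives total probability at most $h^{-1}n^2(2U+1)^6\cdot4\alpha^2\Lambda\le h\,(nU\Lambda/\zeta)^{O(1)}$. This is at most $\zeta/2$ when $C_1$ is large enough.
\end{proof}

\subsection{Bounding the Width}\label{sec:width}

We use Pisier's bound on the Gaussian $K$-convexity constant, combined with John's theorem.

\begin{theorem}[{\cite[Theorem 2.5]{Pis89}}]\label{thm:pisier}
Let $\|\cdot\|_*$ be any norm on $\R^n$, and let $\phi:\R^n\to\R^n$ be measurable with $\|\phi(y)\|_*\le1$ for all $y$. Then the matrix $\mA=\E[\phi(\gamma)\gamma^\top]$ satisfies $\E\|\mA\gamma\|_*\le C_2\log n$.
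\end{theorem}

The next lemma is the core of the analysis. It is deterministic, so it applies to covariances that were chosen adaptively.

\begin{lemma}[Width growth]\label{lem:width}
Let $i_1,\dots,i_q\in[k]$ contain each index at most $R$ times. Let $\mM_0,\mS_1,\dots,\mS_q\succ0$, and put $\mM_t=\mM_{t-1}+\frac2R\mH_{i_t}(\mS_t)$. If $\mM_{t-1}^{-1}\preceq4\mS_t$ for all $t\in[q]$, then
\[
\wid(\mM_q)\le\wid(\mM_0)+\sqrt2\,C_2\log n .
\]
\end{lemma}
\begin{proof}
Write $\mH_t=\mH_{i_t}(\mS_t)$. Define
\[
\mY_0=\mM_0^{1/2},\qquad \mY_t=\mY_{t-1}+\tfrac1R\mH_t\mY_{t-1}^{-\top}.
\]
Expanding the product gives $\mY_t\mY_t^\top\succeq\mY_{t-1}\mY_{t-1}^\top+\frac2R\mH_t$. By induction $\mY_t\mY_t^\top\succeq\mM_t$, and in particular each $\mY_t$ is invertible.

Put $\mQ_t=\frac12\mY_{t-1}^{-\top}$. Then $\mQ_t\mQ_t^\top=\frac14(\mY_{t-1}\mY_{t-1}^\top)^{-1}\preceq\frac14\mM_{t-1}^{-1}\preceq\mS_t$. So, with $\gamma'$ an independent copy of $\gamma$, we can couple all the Gaussians by
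\[
X_t=\mQ_t\gamma+(\mS_t-\mQ_t\mQ_t^\top)^{1/2}\gamma'\sim\cN(0,\mS_t).
\]
Since $\E[\gamma\mid X_t]=\mQ_t^\top\mS_t^{-1}X_t$, Lemma~\ref{lem:stein} gives
\begin{equation}\label{eq:linear}
\E[a_{i_t}(X_t)\gamma^\top]=\E[a_{i_t}(X_t)X_t^\top]\,\mS_t^{-1}\mQ_t=\sqrt2\,\mH_t\mQ_t=\frac R{\sqrt2}(\mY_t-\mY_{t-1}).
\end{equation}
Let $\phi(\gamma)=\E_{\gamma'}\big[\frac1R\sum_ta_{i_t}(X_t)\big]$. Each $K_i$ is convex and contains $0$, and each index occurs at most $R$ times. Hence $\phi$ takes values in $K_1+\dots+K_k$, and so $\|\phi(\gamma)\|_*\le1$. Summing \eqref{eq:linear} gives $\mY_q-\mY_0=\sqrt2\,\E[\phi(\gamma)\gamma^\top]$. By Lemma~\ref{lem:gauss}(i) and Theorem~\ref{thm:pisier},
\[
\wid(\mM_q)\le\E\|\mY_q\gamma\|_*\le\E\|\mY_0\gamma\|_*+\sqrt2\,C_2\log n .\qedhere
\]
\end{proof}

It remains to compare a sum of sampled edges with the sum of their conditional means.

\begin{lemma}\label{lem:mart}
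Fix $\mL_0\succ0$ and $\beta>0$. Let $\mL_t=\mL_{t-1}+\mDel_t$ for $t\in[q]$ be adapted to a filtration $(\mathcal F_t)$, with $0\preceq\mDel_t\preceq\beta\mL_{t-1}$. Suppose $\E[\mDel_t\mid\mathcal F_{t-1}]\preceq\mD_t$, where $\mD_t$ is $\mathcal F_{t-1}$-measurable, and put $\mM_t=\mL_0+2\sum_{s\le t}\mD_s$. Then with probability at least $1-n(q+1)e^{-1/(2\beta)}$ we have $\mL_t\preceq2\mM_t$ for all $t\le q$.
\end{lemma}
\begin{proof}
Freeze both sequences at the first violation. Let $\lambda=1/(2\beta)$, $\mW_t=\mL_t-\mM_t$, and
\[
\Phi_t=\tr\exp\big(\lambda\mM_t^{-1/2}\mW_t\mM_t^{-1/2}\big),\qquad\text{so that }\Phi_0=n .
\]
Condition on $\mathcal F_{t-1}$, which determines $\mM_t$, and suppose there has been no violation. Then $\mDel_t\preceq2\beta\mM_t$, so $\mZ=\lambda\mM_t^{-1/2}\mDel_t\mM_t^{-1/2}$ satisfies $0\preceq\mZ\preceq\mI$. Hence $e^{\mZ}\preceq\mI+2\mZ$, and $\log\E e^{\mZ}\preceq2\lambda\mM_t^{-1/2}\mD_t\mM_t^{-1/2}$.

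For a fixed symmetric $\mA$, Lieb's theorem gives $\E\tr\exp(\mA+\mZ)\le\tr\exp(\mA+\log\E e^{\mZ})$ \cite[Corollary 3.3]{Tro12}. Since $\mW_t=\mW_{t-1}-2\mD_t+\mDel_t$, we obtain
\[
\E[\Phi_t\mid\mathcal F_{t-1}]\le\tr\exp\big(\lambda\mM_t^{-1/2}\mW_{t-1}\mM_t^{-1/2}\big).
\]
The $j$-th largest eigenvalue of $\mM^{-1/2}\mW\mM^{-1/2}$ is $\max_{\dim S=j}\min_{x\in S\setminus\{0\}}x^\top\mW x/x^\top\mM x$. Its positive part cannot increase when $\mM$ increases. As $\mM_t\succeq\mM_{t-1}$, the right side above is at most $\Phi_{t-1}+n$. Thus $\E\Phi_q\le n(q+1)$. A violation forces $\Phi_q\ge e^\lambda$, and Markov's inequality finishes the proof.
\end{proof}

\subsection{Overestimates for Polyhedral Hypergraphs}\label{sec:alg}

Algorithm~\ref{alg:over} makes $T$ \emph{sweeps}, each consisting of $kR$ \emph{trials}. The constant $C'$ is sufficiently large in terms of $C$. The covariances $\mS\approx\mL^{-1}$ may be chosen by any rule that depends only on the past and on independent randomness. Section~\ref{sec:fast} uses this freedom.

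\begin{algorithm}[ht]
\caption{$\mathtt{GaussianOverestimate}(K_1,\dots,K_k)$}\label{alg:over}
$R\gets\lceil C'\log\Gamma\rceil$, $T\gets4\lceil\log_2\Gamma\rceil$, $\mL^{(0)}\gets\Gamma^2\mI$, and $\tau^{(0)}_i\gets1/k$ for all $i$\;
\For{$j=1$ \KwTo $T$}{
  $\mL\gets\mL^{(j-1)}/8$\;
  \For{each $i\in[k]$ in turn, $R$ times}{
    Choose $\mS\approx\mL^{-1}$\;
    With probability $\tau_i^{(j-1)}$ set $b\gets\SampleEdge(i,\mS,\tau_i^{(j-1)})$, and otherwise $b\gets0$\;
    \lIf{$b\ne0$}{$\mL\gets\mL+bb^\top/(R\cdot b^\top\mS b)$}
  }
  $\mL^{(j)}\gets\mL$. Choose $\mS\approx\mL^{-1}$ and draw independent $X_1,\dots,X_R\sim\cN(0,\mS)$\;
  $\tau_i^{(j)}\gets\min\{1,\max\{1/k,\ \frac3R\sum_{t\in[R]}g_i(X_t)\}\}$ for all $i$\;
}
\Return the pair $(\tau^{(j)},\mL^{(j)})$ that minimizes $\|\tau^{(j)}\|_1$ over $T/2<j\le T$\;
\end{algorithm}

\begin{lemma}[One sweep]\label{lem:sweep}
Run the $kR$ trials of a sweep with the ideal sampler, starting from a matrix $\mL_0\succ0$ and using probabilities $\theta\in(0,1]^k$. Let $\mL'\succeq\mL_0$ be the final matrix. Except with probability $n(kR+3)e^{-R/4}$, all of the following hold:
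\begin{enumerate}
\item[(a)] $\wid(\mL')\le\sqrt2\wid(\mL_0)+2C_2\log n$;
\item[(b)] $\sum_i\min\{\theta_i,\sigma_i(\mL')\}\le C_3(1+\log\det\mL'-\log\det\mL_0)$;
\item[(c)] the sampler is called at most $R(1+2\|\theta\|_1)$ times.
\end{enumerate}
\end{lemma}
\begin{proof}
Let trial $t$ use the index $i_t$ and the covariance $\mS_t$, and change $\mL_{t-1}$ to $\mL_t=\mL_{t-1}+\mDel_t$. Let $\mathcal F_{t-1}$ contain everything up to and including the choice of $\mS_t$. Call the trial a \emph{success} if $b\neq0$. On a success $\mDel_t$ has rank one, and
\begin{equation}\label{eq:step}
\tr(\mL_{t-1}^{-1}\mDel_t)=\frac{b^\top\mL_{t-1}^{-1}b}{R\cdot b^\top\mS_tb}\in\Big[\frac1{2R},\frac2R\Big].
\end{equation}

(a) By \eqref{eq:step} and Lemma~\ref{lem:trial}, we can apply Lemma~\ref{lem:mart} with $\beta=2/R$ and $\mD_t=\mH_{i_t}(\mS_t)/R$. Except with probability $n(kR+1)e^{-R/4}$, we get $\mL_t\preceq2\mM_t$ for all $t$. Then $\mM_{t-1}^{-1}\preceq2\mL_{t-1}^{-1}\preceq4\mS_t$. Lemma~\ref{lem:width} and $\mL'\preceq2\mM_{kR}$ give (a).

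(b) Let $N$ be the number of successes. By \eqref{eq:step}, each success raises $\log\det\mL$ by at least $\log(1+\frac1{2R})\ge\frac1{3R}$. So $N\le3R(\log\det\mL'-\log\det\mL_0)$. Let $\pi_t$ be the success probability of trial $t$ given $\mathcal F_{t-1}$. Since $\mL_{t-1}\preceq\mL'$, Lemma~\ref{lem:trial} gives
\[
\sum_t\pi_t\ge\frac R{384}\sum_i\min\{\theta_i,\sigma_i(\mL')\}.
\]
The inequality $1-\pi_t+\pi_t/e\le e^{-\pi_t/2}$ implies $\E\exp(\frac12\sum_t\pi_t-N)\le1$. Hence $\sum_t\pi_t\le2N+2R$ except with probability $e^{-R}$. These three bounds give (b).

(c) The number $N'$ of calls is a sum of independent indicators, so $\E e^{N'}\le e^{2R\|\theta\|_1}$. By Markov's inequality, (c) fails with probability at most $e^{-R}$.
\end{proof}

\begin{theorem}[Gaussian Score Overestimation Algorithm]\label{thm:over}
Given a polyhedral hypergraph, with probability at least $1-k^{-C}$ Algorithm~\ref{alg:over} returns $(C_0n,C_0\log n)$-overestimates $\tau\in[1/k,1]^k$ and an associated matrix, after $O(k\log^2\Gamma+n\log^3\Gamma)$ oracle calls. It can be implemented with $\Ot(kn+n^3)$ arithmetic operations.
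\end{theorem}
\begin{proof}
We first analyze the algorithm with the ideal sampler. By Lemma~\ref{lem:gauss}(iii), an average $\frac1R\sum_tg_i(X_t)$ lies between $\frac12$ and $\frac32$ times its mean except with probability $2e^{-R/(4\pi)}$. That mean is within a factor $\sqrt2$ of $\sigma_i(\mL^{(j)})$. Call a run \emph{good} if all these averages are accurate and Lemma~\ref{lem:sweep} succeeds in every sweep. For large $C'$, a run is good with probability at least $1-k^{-C}/2$.

Consider a good run, and write $s_i^{(j)}=\min\{1,\sigma_i(\mL^{(j)})\}$. Then
\begin{equation}\label{eq:est}
s_i^{(j)}\le\tau_i^{(j)}\le1/k+8s_i^{(j)}\qquad\text{for all }i\text{ and }0\le j\le T .
\end{equation}
The case $j=0$ holds because $\sigma_i(\Gamma^2\mI)\le nU/\Gamma\le1/k$.

\emph{Width.} Sweep $j$ starts from $\mL^{(j-1)}/8$, so Lemma~\ref{lem:sweep}(a) gives $\wid(\mL^{(j)})\le\frac12\wid(\mL^{(j-1)})+2C_2\log n$. Also $\wid(\mL^{(0)})\le\Gamma\sqrt n/\delta\le\Gamma^2$. Thus
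\[
\wid(\mL^{(j)})\le2^{-j}\Gamma^2+4C_2\log n ,
\]
which is at most $1+4C_2\log n$ for $j>T/2$. During sweep $j$ we have $8^{-T}\mI\preceq\mL\preceq\mL^{(j)}$. By Lemma~\ref{lem:sens}, it follows that
\begin{equation}\label{eq:cond}
\Gamma^{-C_4}\mI\preceq\mL\preceq\Gamma^{C_4}\mI\qquad\text{throughout the run.}
\end{equation}

\emph{Scores.} Since $\mL^{(j)}\succeq\mL^{(j-1)}/8$, we have $s_i^{(j)}\le3s_i^{(j-1)}\le3\tau_i^{(j-1)}$. So $s_i^{(j)}\le3\min\{\tau_i^{(j-1)},\sigma_i(\mL^{(j)})\}$. By \eqref{eq:est} and Lemma~\ref{lem:sweep}(b),
\[
\|\tau^{(j)}\|_1\le1+24C_3\big(1+n\log8+\log\det\mL^{(j)}-\log\det\mL^{(j-1)}\big).
\]
Sum over $j$. The determinants telescope, and \eqref{eq:cond} gives $\sum_{j=0}^T\|\tau^{(j)}\|_1\le C_5nT$. The returned vector therefore has $\|\tau\|_1\le2C_5n$. Together with \eqref{eq:est} and the width bound, this verifies Definition~\ref{def:over}.

\emph{The actual sampler.} Run the actual and ideal algorithms with the same randomness. Apply Lemma~\ref{lem:isolate} with $\Lambda=2\Gamma^{C_4}$ and $\zeta=k^{-C}/(2kRT)$; its condition on $R$ holds for large $C'$. Except with probability $k^{-C}/2$, the two samplers agree in every trial of the ideal run at which \eqref{eq:cond} holds. In a good run these are all the trials. So with probability at least $1-k^{-C}$, the two runs coincide and are good.

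\emph{Cost.} By Lemma~\ref{lem:sweep}(c), the sampler is called $O(RnT)=O(n\log^2\Gamma)$ times, and each call makes $O(R)$ oracle calls. The averages take $kRT$ oracle calls. For the implementation, take $\mS=\mL^{-1}$ and maintain a Cholesky factor of $\mL$. Each Gaussian sample, rescaling, and rank one update costs $O(n^2)$ operations, and there are $\Ot(n)$ of them. Each oracle call costs $O(n)$ further operations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ell}]
We may assume $C_0\ge1$. Apply Theorem~\ref{thm:over} to $k=\lceil2C_0n\rceil$ copies of $K$. Some $\tau_i$ is at most $1/2$, so $\E\max_{a\in K}\ip a{\mL^{-1/2}\gamma}=\sigma_i(\mL)\le1/2$. The unit ball of $\|\cdot\|_*$ is $kK+\delta B_2\subseteq(k+1)K$. Hence $\E\|\mL^{1/2}\gamma\|_K\le(k+1)\wid(\mL)=O(n\log n)$.
\end{proof}

\subsection{Overestimates for Submodular Hypergraphs}\label{sec:fast}

A \emph{grounded Laplacian} on $V$ is the Laplacian of a connected weighted graph on $V$ and one extra ground vertex, with the row and column of the ground deleted. It is positive definite. For $S\subseteq V$, the Schur complement $\Sc(\mL,S)=((\mL^{-1})_{SS})^{-1}$ is a grounded Laplacian on $S$. The map $\Sc(\cdot,S)$ is monotone and homogeneous, so it preserves approximation factors. Moreover,
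\begin{equation}\label{eq:schur}
\Sc(\Sc(\mL,S),S')=\Sc(\mL,S')\qquad\text{and}\qquad\Sc(\mL+\mE,S)=\Sc(\mL,S)+\mE
\end{equation}
for $S'\subseteq S$ and for $\mE\succeq0$ supported on $S\times S$.

\begin{theorem}[\cite{DKPRS17,KS16}]\label{thm:lap}
Let $\mG$ be a grounded Laplacian with $m$ edges, let $S$ be a nonempty set of its vertices, and let $\alpha,\zeta\in(0,1/2)$. In time $m\cdot(\alpha^{-1}\log(m/\zeta))^{O(1)}$, and with failure probability at most $\zeta$, one can compute
\begin{enumerate}
\item[(a)] a grounded Laplacian with $O(|S|\alpha^{-2}\log(m/\zeta))$ edges that is within a factor $e^\alpha$ of $\Sc(\mG,S)$;
\item[(b)] a linear operator $\mF$ with $\mF\mF^\top$ within a factor $e^\alpha$ of $\mG^{-1}$, such that $\mF$ and $\mF^\top$ can be applied to a vector within the same time bound.
\end{enumerate}
\end{theorem}

Part (a) is the approximate Schur complement of \cite{DKPRS17}, with the ground as an additional terminal. Part (b) follows by inverting the triangular factor in the approximate Cholesky factorization of \cite{KS16}.

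\begin{theorem}[Efficient Overestimates of Submodular Hypergraphs]\label{thm:fast}
For a symmetric submodular hypergraph with values in $\{0,\dots,U\}$, one can compute $(C_0n,C_0\log n)$-overestimates $\tau\in[1/k,1]^k$ with probability at least $1-2k^{-C}$, using $\Ot(\sum_i|e_i|)$ evaluations and arithmetic operations.
\end{theorem}
\begin{proof}
Let $P=\sum_i|e_i|\ge k\ge n$. We implement Algorithm~\ref{alg:over}.

\emph{The matrix is a sparse grounded Laplacian.} Almost surely, the order of the coordinates of $X+sX'$ changes by one adjacent transposition at a time. Transposing $u$ and $u'$ changes only these two entries of the greedy vertex, and preserves their sum. So every jump is a multiple of $\vec1_u-\vec1_{u'}$ with $u,u'\in e_i$. We abort if $\SampleEdge$ returns a nonzero vector of any other form, which happens only if it differs from the ideal sampler. The initial matrix $\Gamma^2\mI$ is a star centered at the ground, and each update adds one edge inside the current hyperedge. So $\mL$ is always a grounded Laplacian with at most $n+kRT=\Ot(P)$ edges.

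\emph{A trial is local.} A trial for $e=e_i$ reads only the coordinates of $X$ and $X'$ in $e$. It is enough to have an operator $\mF$ on these coordinates with $\mF\mF^\top\approx(\mL^{-1})_{ee}$. Indeed, write a vector $Z\sim\cN(0,\mL^{-1})$ as $\mA Z_e+Z'$, with $Z'$ independent of $Z_e$. Then $\mS=\mA\mF\mF^\top\mA^\top+\mathrm{Cov}(Z')$ satisfies $\mS\approx\mL^{-1}$ and $\mS_{ee}=\mF\mF^\top$. We carry out the trial exactly for this $\mS$: we sample $X_e$ and $X'_e$ by applying $\mF$ to standard Gaussians, and use $b^\top\mS b=\|\mF^\top b_e\|_2^2$. Apart from applying $\mF$ and $\mF^\top$, the trial makes $O(R)$ greedy computations, which cost $\Ot(|e|)$ evaluations and operations.

\emph{A sweep.} For an interval $I$ of trials, let $V_I$ be the union of their hyperedges. These sets are known in advance. We define a procedure $\mathtt{Run}(I,\mG)$ that performs the trials in $I$ and returns the sum of their updates. Its input $\mG$ approximates $\Sc(\mL,S)$ for some $S\supseteq V_I$, where $\mL$ is the matrix at the start of $I$.
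\begin{enumerate}
\item Replace $\mG$ by an approximation of $\Sc(\mG,V_I)$, using Theorem~\ref{thm:lap}(a).
\item If $I$ is a single trial, apply Theorem~\ref{thm:lap}(b) to $\mG$, perform the trial, and return its update.
\item Otherwise split $I$ into halves $I_1,I_2$. Compute $\mE_1=\mathtt{Run}(I_1,\mG)$ and then $\mE_2=\mathtt{Run}(I_2,\mG+\mE_1)$. Return $\mE_1+\mE_2$.
\end{enumerate}
We call $\mathtt{Run}$ on all $kR$ trials with $\mG=\mL$. The matrix $\mE_1$ is supported on $V_I\times V_I$. So by \eqref{eq:schur} and induction, after step 1 at depth $h$ the matrix $\mG$ is within a factor $e^{(h+1)\alpha}$ of $\Sc(\mL,V_I)$. For a small enough $\alpha=\Theta(1/\log(kR))$, every trial therefore receives $\mF\mF^\top\approx(\mL^{-1})_{ee}$. This operator is fixed before the randomness of the trial is drawn.

The graphs that $\mathtt{Run}(I,\cdot)$ factors or passes to its children have $\Ot(|V_I|+|I|)$ edges. On one level of the recursion these sizes sum to $\Ot(RP)$. So the trials of a sweep cost $\Ot(P)$. To compute $\tau^{(j)}$, apply Theorem~\ref{thm:lap}(b) to $\mL^{(j)}$ and evaluate every $g_i$ at $R$ samples. This also costs $\Ot(P)$.

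Choose $\zeta=\Gamma^{-O(1)}$ so that all uses of Theorem~\ref{thm:lap} succeed except with probability $k^{-C}$. For the analysis, switch to the rule $\mS=\mL^{-1}$ from the first failure on. Theorem~\ref{thm:over} applies to the resulting rule, and the claim follows.
\end{proof}

\section{Size Bound from Chaining}\label{sec:chaining}

We now show that independent sampling by Gaussian score overestimates gives a sparsifier. The proof uses only that the $g_i$ are seminorms.

\begin{theorem}\label{thm:sample}
Let $\tau$ be $(\nu,\kappa)$-overestimates with $\kappa\ge1$, and let $\eps\in(0,1)$. Put $\rho=C''\eps^{-2}\kappa\log^{3/2}k$, where $C''$ is sufficiently large in terms of $C$, and let $\min\{1,\rho\tau_i\}\le p_i\le1$. Independently for each $i$, set $v_i=1/p_i$ with probability $p_i$, and $v_i=0$ otherwise. Then with probability at least $1-k^{-C}$,
\[
\Big|\sum_iv_ig_i(x)-f(x)\Big|\le\eps\|x\|\qquad\text{for all }x\in\R^n .
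\]
\end{theorem}

Let $\mL$ be the matrix associated with $\tau$, and let $I=\{i:p_i<1\}$. We may assume that $I$ is nonempty. For $i\in I$ we have $\tau_i<1$, and so $\sigma_i(\mL)\le\tau_i\le p_i/\rho$. Define the seminorm
\[
d(x)=\max_{i\in I}g_i(x)/p_i ,
\]
and write $d(x,A)=\min_{y\in A}d(x-y)$ for a finite set $A$. Lemma~\ref{lem:gauss}(iii) with a union bound, and Lemma~\ref{lem:sens}, give respectively
\begin{equation}\label{eq:mu}
\mu:=\E\,d(\mL^{-1/2}\gamma)=O\big(\rho^{-1}\sqrt{\log k}\big)\qquad\text{and}\qquad\sup_{x\in B}d(x)\le4\kappa/\rho .
\end{equation}

We build nets for $d$ by combining two classical results, stated here for the Euclidean norm $\|\cdot\|_{\mL}$.

\begin{theorem}\label{thm:classical}
\emph{(a) (Majorizing measures, \cite[Theorem 2.4.1]{Tal14}.)} There are sets $S_N\subseteq B$ with $|S_N|\le2^{2^N}$ such that $\sum_{N\ge0}2^{N/2}\min_{y\in S_N}\|x-y\|_{\mL}=O(\wid(\mL))$ for all $x\in B$.

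\emph{(b) (Dual Sudakov inequality, \cite[(3.15)]{LT91}.)} For $N\ge0$, every $\|\cdot\|_{\mL}$-ball of radius $r$ can be covered by $2^{2^N}$ sets of $d$-diameter $O(r\mu2^{-N/2})$.
\end{theorem}

\begin{lemma}\label{lem:nets}
There are sets $T_N\subseteq B$ with $|T_N|\le2^{2^{N+2}}$ and $\sup_{x\in B}\sum_{N\ge0}2^Nd(x,T_N)=O(\kappa\mu)$.
\end{lemma}
\begin{proof}
For each $y\in S_N$ and each radius $r\in\{4\kappa2^{-l}:0\le l\le N\}$, cover the $\|\cdot\|_{\mL}$-ball of radius $r$ around $y$ as in Theorem~\ref{thm:classical}(b). From each covering set that meets $B$, put one point of $B$ into $T_N$. Then $|T_N|\le(N+1)2^{2^{N+1}}\le2^{2^{N+2}}$.

Fix $x\in B$ and let $r_N=\min_{y\in S_N}\|x-y\|_{\mL}$. By Lemma~\ref{lem:sens}, $r_N\le4\kappa$. So one of the radii satisfies $r_N\le r\le2r_N+4\kappa2^{-N}$, and hence
\[
2^Nd(x,T_N)\le O(\mu)\big(2^{N/2}r_N+\kappa2^{-N/2}\big).
\]
Sum over $N$ and apply Theorem~\ref{thm:classical}(a).
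\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
By homogeneity it suffices to bound $Z(x)=\sum_{i\in I}(v_i-1)g_i(x)$ on $B$. For $x,y\in B$, the difference $Z(x)-Z(y)$ is a sum of at most $k$ independent centered terms. Each has absolute value at most $g_i(x-y)/p_i\le d(x-y)$. Their total variance is at most
\[
\sum_{i\in I}g_i(x-y)^2/p_i\le d(x-y)f(x-y)\le2d(x-y).
\]
By Bernstein's inequality, with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
|Z(x)-Z(y)|\le2\sqrt{u\,d(x-y)}+u\,d(x-y).
\end{equation}
Let $s\ge0$ be the least integer with $2^s\ge C\log k$, and let $J=s+\lceil\log_2k\rceil$. Apply \eqref{eq:bern} with $u=16\cdot2^N$ to the at most $2^{12\cdot2^N}$ pairs in $T_N\times T_{N+1}$, for $s\le N<J$. Apply it also with $u=16\cdot2^s$ to the pairs in $T_s\times\{0\}$. The total failure probability is at most $e^{-2^s}\le k^{-C}$.

Suppose all these bounds hold. Given $x\in B$, let $x_N\in T_N$ attain $d(x,T_N)$. By Lemma~\ref{lem:nets} and \eqref{eq:mu}, there is $\beta=O(\kappa\rho^{-1}\sqrt{\log k})$ with
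\[
\sum_{N\ge0}2^Nd(x_N-x_{N+1})\le\beta\qquad\text{and}\qquad2^Jd(x-x_J)\le\beta .
\]
We bound the three parts of the chain from $0$ to $x$. First, \eqref{eq:mu} gives $2^sd(x_s)=O(\kappa\rho^{-1}\log k)$, so
\[
|Z(x_s)|=O\big(\sqrt{\kappa\rho^{-1}\log k}+\kappa\rho^{-1}\log k\big).
\]
Second, by the Cauchy--Schwarz inequality over the $\lceil\log_2k\rceil$ levels,
\[
\sum_{s\le N<J}|Z(x_{N+1})-Z(x_N)|=O\big(\sqrt{\beta\log k}+\beta\big).
\]
Third, we always have $|Z(x)-Z(x_J)|\le k\,d(x-x_J)\le\beta$. By the choice of $\rho$, the sum of the three bounds is $O(\eps/\sqrt{C''})$. This is at most $\eps$ for large $C''$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:poly}]
We first describe one \emph{round} with accuracy $\eta\in(0,1)$. Compute overestimates by Theorem~\ref{thm:over}, or by Theorem~\ref{thm:fast} in the submodular case. Apply Theorem~\ref{thm:sample} with accuracy $\eta/2$, taking $p_i$ to be $\min\{1,\rho\tau_i\}$ rounded up to a power of two.

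For $x\perp\ker f$ we have $\|x\|\le2f(x)$, and every $g_i$ is invariant under translation by $\ker f$. So $v$ is an $\eta$-sparsifier. Since $\sum_ip_i\le2\rho C_0n$, a Chernoff bound shows that its size is $O(n\eta^{-2}\log n\log^{3/2}k)$. The round fails with probability $O(k^{-C})$. Because $\tau_i\ge1/k$, the weights $v_i$ are integers of size at most $k$. The output is therefore an instance of the same kind, with $U$ replaced by $kU$.

It remains to replace $\log k$ by $\log(n/\eps)$. Let $k_0=(cn/\eps)^8$ for a large constant $c$. While the current number of terms $k'$ exceeds $k_0$, run a round with $\eta=(k')^{-1/8}$. This leaves $O((k')^{3/8}\log^{5/2}k')\le\sqrt{k'}$ terms. The accuracies of these rounds sum to at most $2k_0^{-1/8}\le\eps/10$. Finally, unless fewer than $n$ terms remain, run one more round with $\eta=\eps/2$. The product of the weights from all rounds is an $\eps$-sparsifier of size
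\[
O(n\eps^{-2}\log n\log^{3/2}k_0)=O\big(n\eps^{-2}\log n\log^{3/2}(n/\eps)\big).
\]

At the start of every round, $U$ has grown by a factor of at most $k^2$. The current energy has the same kernel as $f$ and is at least $f/2$, so $\delta/2$ is a valid parameter. Hence $\log\Gamma$ grows by at most a constant factor. The numbers of terms in successive rounds decrease at least geometrically and are all at least $n$. So the total failure probability is $O(n^{-C})$, which suffices as $C$ is arbitrary.

For the same reason, the total cost in the polyhedral case is $O(k\log^3\Gamma)$ oracle calls and $\Ot(kn+n^3)$ operations. This proves Theorem~\ref{thm:poly}. In the submodular case the total cost is $\Ot(\sum_i|e_i|)$ with $\log\Gamma=O(\log(knU))$, and taking $x=\vec1_S$ proves Theorem~\ref{thm:main}.
\end{proof}

\end{document}
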